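# Which geometries induce bias? Exact limits of fair learning in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier serves one sub-population worse than another, the cause may lie in the algorithm or in the data. We separate the two exactly in a broad extension of the Teacher-Mixture model, with any number of groups, non-commuting covariances, and non-Gaussian inputs whose quadratic forms concentrate. In the high-dimensional limit we determine the confusion matrices that any learning algorithm can reach on each group. For noiseless labels, this gives a conservation law: with abundant data, geometry only redistributes a fixed total error among the groups. When the labelling rules also have no offsets, we characterise the geometries that induce bias. We then prove that a dataset composition levels the groups' excess losses if and only if it carries the most information about the teacher. Without noise or offsets, this composition serves every group at least as well as a single isotropic population would be served by the same total number of samples, however many groups there are. Finally, one convex coupled-network objective attains the limits of all groups at once. All results are proved rigorously.

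## Introduction

Classifiers often make more mistakes on some sub-populations than on others [1]. The remedy depends on the cause. If training wastes information about a group, the training procedure should change. If the dataset does not contain that information, no loss or architecture will help, and different data are needed.

Sarao Mannelli, Gerace, Rostamzadeh and Saglietti [2] introduced the Teacher-Mixture (T-M) model to study how data geometry produces such gaps. With the replica method, they analysed convex linear classifiers on two isotropic Gaussian groups with correlated labelling rules. They found that balanced datasets can give biased classifiers, that groups can profit from each other's samples, and that elastically coupled networks can outperform loss reweighing. Later work treats stochastic gradient descent [3] and ridge regression with structured covariances [4]. Each analysis concerns specified algorithms. It leaves open *which disparities are forced by the data, and which dataset would remove them*.

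Answering this requires the best performance over all algorithms. For one isotropic population, it was predicted in [5] and proved in [6], and losses attaining it were constructed in [7–9]. Related Bayesian results cover committee machines [10], multi-task Gaussian mixtures [11] and posterior marginals for isotropic designs [12]. Universality theorems for non-Gaussian mixtures assume a central limit theorem for one-dimensional projections [13], and Gaussian universality can fail for empirical risk minimisation [14]. Fair data collection has been studied through fitted or assumed learning curves [15–17] and minimax bounds for regression [18].

In this work we compute the optimal performance on every group for general heterogeneous geometries. We then solve the two problems above. To our knowledge, these limits were unknown even for Gaussian groups with non-commuting covariances.

Sec. I defines the model and states the limits. Sec. II identifies the geometries that induce bias. Sec. III gives the optimal mitigations, in the data and in the algorithm. The proofs are in the appendices.

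## I. Modelling heterogeneous data

Consider a clinical study that recruits from several populations. They may differ in which measurements vary, in how these are correlated, and in the rule that links them to the outcome. A patient from one population is informative about another to the extent that they probe the same directions of the unknown rule.

**Formal definition.** A teacher $w\sim\mathcal N(0,I_p)$ labels the samples of $K$ groups. A sample from group $c$ has an input and an offset $(x,\theta)\in\mathbb R^p\times\mathbb R$, drawn from a law $P_c$, and the label

$$y=\operatorname{sign}(w\cdot x+\theta+\sigma_c\xi),\qquad \xi\sim\mathcal N(0,1),\quad\sigma_c\ge0. \tag{1}$$

All draws are independent, but $\theta$ may depend on its own $x$. The dataset $\mathcal D$ records $(c,x,\theta,y)$ for $n_c\ge0$ samples of each group, with $\sum_cn_c\le n$. Write $\Sigma_c=\mathbb E_c[xx^\top]$ and $T_c=\operatorname{tr}\Sigma_c$. We let $n\to\infty$, allow $p$, $K$ and the laws to vary with $n$, and assume the following for a constant $\kappa$ and a sequence $\delta_n\to0$.

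- **(A1)** $\|\Sigma_c\|\le\kappa/n$, and $T_c$, $\sigma_c$, $\mathbb E_c\theta^2$ and $\mathbb E_c|x|^{-1}$ are at most $\kappa$.
- **(A2)** $\mathbb E_c|x^\top Ax-\operatorname{tr}(A\Sigma_c)|\le\delta_n$ for every deterministic matrix with $\|A\|\le1$.

A *learner* is any procedure, possibly randomised, that predicts $\hat y$ from $\mathcal D$ and a fresh triple $(c,x,\theta)$. It may know the laws $P_c$ and the noise levels, and its running time is unrestricted. Its performance on group $c$ is described by

$$\mathrm{FN}_c=\mathbb P(y=1,\hat y=-1\mid w,\mathcal D),\qquad \mathrm{FP}_c=\mathbb P(y=-1,\hat y=1\mid w,\mathcal D).$$

**Remark 1.** Condition (A2) is familiar from random matrix theory [19]. Given (A1), it holds in the following cases.

- *Linear images of independent variables* with bounded fourth moments.
- *Laws with Poincaré constant $O(1/n)$*, such as outputs of suitably scaled Lipschitz generative networks.
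- *The T-M model.* Let the shift $\mathbf v$ and the teachers $W_T^\pm\in\mathbb R^d$ be jointly Gaussian, with overlaps $q_T$ and $m_T^\pm\in(-1,1)$, and condition on $\mathbf v$. Choose $u_\pm\in\mathbb R^2$ with Gram matrix $Q=\left(\begin{smallmatrix}1&q_T\\q_T&1\end{smallmatrix}\right)-m_Tm_T^\top$. Then $W_T^c=m_T^c\mathbf v+(u_c^\top\otimes I)w$ with $p=2d$. An input $\mathbf z\sim\mathcal N(c\mathbf v/\sqrt d,\Delta_cI)$ gives $x=u_c\otimes\mathbf z/\sqrt d$ and $\theta=b_T^c+m_T^c\,\mathbf v\cdot\mathbf z/\sqrt d$.

*Theoretical analysis in high dimensions.* Each group reduces to a scalar problem, indexed by the variance $V\in(0,T_c]$ that remains unexplained. Set

$$\omega=\theta+\sqrt{T_c-V}\,Z,\qquad\tau=\sqrt{V+\sigma_c^2}.$$

In the scalar problem one observes $\omega$ and guesses $\operatorname{sign}(\omega+\tau Z')$, where $Z,Z'$ are independent standard normals. With $\varphi$ and $\Phi$ the normal density and distribution function, define

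$$j_c(V)=\frac1{\tau^2}\,\mathbb E\,J(\omega/\tau),\qquad J(z)=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)}. \tag{2}$$

The groups interact through the system

$$V_c=\operatorname{tr}\Big[\Sigma_c\Big(I+\sum_{k=1}^Kn_k\,j_k(V_k)\,\Sigma_k\Big)^{-1}\Big],\qquad c=1,\dots,K. \tag{3}$$

**Analytical result 1 (limits of all learners).** *Under (A1)–(A2), system (3) has a unique solution with $0<V_c\le T_c$, and iteration converges to it. At this solution, let $\tau_c^2=V_c+\sigma_c^2$ and*

$$\epsilon_c=\mathbb E\,\Phi(-|\omega|/\tau_c).$$

*Let $\mathcal A_c$ be the set of pairs $(\mathrm{FN},\mathrm{FP})$ of randomised rules in the scalar problem. The following hold uniformly in $c$.*

*(a) For every learner, the distance from $(\mathrm{FN}_c,\mathrm{FP}_c)$ to $\mathcal A_c$ tends to zero in probability. In particular, its error on group $c$ is at least $\epsilon_c-o_P(1)$.*

*(b) Let $m=\mathbb E[w\mid\mathcal D]$, and let $\hat w$ be any estimator with $\mathbb E|\hat w-m|^2=o(n)$. The sign of the score $\hat w\cdot x+\theta$ has error $\epsilon_c+o_P(1)$ on group $c$. Any prescribed points of $\mathcal A_1,\dots,\mathcal A_K$ are attained, up to $o_P(1)$, by group-wise randomised post-processing of this score.*

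*For bounded $K$, part (a) also holds when the group of each new sample is chosen after seeing the earlier samples, with $n_c$ the final counts.*

**Remark 2.** The attainable region is the product $\mathcal A_1\times\dots\times\mathcal A_K$. It determines the fairness–accuracy frontier for every criterion based on confusion matrices, and post-processing in the manner of [20] reaches that frontier. No sacrifice of other groups can take group $c$ below $\epsilon_c$. When the $\epsilon_c$ differ, a learner can equalise the errors only by making some group worse off than necessary.

We therefore say that a geometry and a composition *induce bias* if the $\epsilon_c$ are not all equal.

## II. Locating the sources of bias

From now on $n=\sum_cn_c$, $\rho_c=n_c/n$ and $D=\operatorname{rank}\sum_c\Sigma_c$. The next three results concern system (3), which makes sense for any finite matrices and real $n_c\ge0$. The system is unchanged by $\Sigma_c\mapsto\Sigma_c\otimes I_l/l$ and $n_c\mapsto ln_c$. Thus every finite geometry describes a high-dimensional learning problem as $l\to\infty$. Limits of abundant data are taken after this limit.

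We call the model *centred and noiseless* if $\theta=0$ and $\sigma_c=0$ in every group. Rescaling an input then leaves its label unchanged, so we normalise $T_c=1$. All groups share one function $j$, and $\epsilon_c=\pi^{-1}\arcsin\sqrt{V_c}$.

### A. A spectral test

Let $\bar\Sigma=\sum_c\rho_c\Sigma_c$ be the pooled covariance. Let $\bar V$ solve (3) for a single group with covariance $\bar\Sigma$ and $n$ samples. Define the ridge leverages

$$\Lambda_c=\operatorname{tr}\big[\Sigma_c(I+s\bar\Sigma)^{-1}\big],\qquad s=n\,j(\bar V).$$

**Analytical result 2 (bias-inducing geometries).** *In the centred noiseless model:*

*(a) The errors $\epsilon_c$ are all equal if and only if the $\Lambda_c$ are all equal.*

*(b) For two groups, $\epsilon_1-\epsilon_2$ has the sign of $\Lambda_1-\Lambda_2$.*

*(c) At fixed $\rho$, the errors are equal at every dataset size if and only if $\operatorname{tr}(\Sigma_c\Pi)$ is independent of $c$ for every eigenprojector $\Pi$ of $\bar\Sigma$.*

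A group is disadvantaged when its variance lies in directions that are rare in the pooled data. This can happen at any level of representation.

**Remark 3.** For $\Sigma_1=\operatorname{diag}(2/3,1/3)$ and $\Sigma_2=\operatorname{diag}(1,0)$, we have $\Lambda_1>\Lambda_2$ for every composition. Group 1 is worse off even when it supplies the whole dataset. In other geometries, the disadvantaged group changes any prescribed number of times as the dataset grows (Appendix C).

### B. A conservation law

Let

$$J_0=\int J(z)\,dz,\qquad\kappa_\star=\frac{\sqrt{2/\pi}}{J_0}\approx0.4417.$$

This is the constant in the learning curve of one isotropic population [5]. Let $\pi_c$ be the density at zero of $\theta+\sqrt{T_c}Z$ in group $c$.

**Analytical result 3 (conservation of error).** *Fix a noiseless geometry, with arbitrary offsets. Along any sequence of sample counts for which all $\epsilon_c\to0$,*

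$$\sum_cn_c\,\epsilon_c\longrightarrow\kappa_\star D. \tag{4}$$

*If $n\to\infty$ with all $\rho_c>0$ fixed, then $n_c\epsilon_c\to\kappa_\star d_c$. The $d_c$ sum to $D$ and form the unique positive solution of*

$$d_c^2=(\rho_c\pi_c)^2\operatorname{tr}\Big[\Sigma_c\Big(\sum_k\frac{(\rho_k\pi_k)^2}{d_k}\Sigma_k\Big)^{-1}\Big], \tag{5}$$

*where the inverse is taken on the range of $\sum_k\Sigma_k$.*

The population-average error is thus asymptotic to $\kappa_\star D/n$, whatever the covariances, offsets and proportions. These features decide only which groups bear the error. The shares $d_c$ are the block version of the $\ell_1$ Lewis weights used in matrix sampling [21].

### C. Back to the Teacher-Mixture

With $\alpha=n/d$, system (3) becomes, in the limit,

$$V_c=\Delta_c\Big[Q\big(I+\operatorname{diag}_k(\alpha\rho_k\Delta_kj_k(V_k))\,Q\big)^{-1}\Big]_{cc},\qquad\theta\sim\mathcal N\big(b_T^c+c\,m_T^c,\ \Delta_c(m_T^c)^2\big).$$

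Suppose first that $q_T=1$, the variances are equal and $b_T^\pm=0$. Then $V_+=V_-$, and the two offset laws are mirror images. Hence $\epsilon_+=\epsilon_-$ for every $\rho$ and $\alpha$. The strong bias reported in [2] in this regime is not forced on a learner that knows the offsets.

Suppose instead that $m_T^\pm=b_T^\pm=0$. The variances then drop out, and $\Lambda_+-\Lambda_-$ is a positive multiple of $(1-q_T^2)(\rho_--\rho_+)$. For any $|q_T|<1$, the smaller group has the larger optimal error. Moreover $d_\pm=d$, so $\epsilon_+/\epsilon_-\to\rho_-/\rho_+$ as $\alpha\to\infty$, however similar the two rules are.

## III. Mitigation strategies

*Dataset composition.* By Remark 2, a gap between the $\epsilon_c$ calls for different data. Let $H_2$ be the binary entropy, and put

$$h_c(V)=\mathbb E\,H_2(\Phi(\omega/\tau)),\qquad e_c=h_c(V_c)-h_c(0),$$

with $h_c(0)=0$ when $\sigma_c=0$. The quantity $e_c$ is the optimal log-loss of group $c$ in excess of that of a predictor that knows the teacher.

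Call a composition *levelled* if $e_c=\max_ke_k$ whenever $n_c>0$. All sampled groups are then served equally well, and a group is left out only if the other samples already serve it at least as well. Define

$$\mathcal I(n_1,\dots,n_K)=\sum_cn_c\Big(e_c-\frac{V_cj_c(V_c)}2\Big)+\frac12\log\det\Big(I+\sum_cn_cj_c(V_c)\Sigma_c\Big). \tag{6}$$

Finally, let $\epsilon_{\rm iso}(\alpha)$ be the optimal error of one centred, noiseless, isotropic population with $\alpha$ samples per dimension. It equals $\pi^{-1}\arcsin\sqrt V$, where $V+\alpha Vj(V)=1$.

**Analytical result 4 (the levelled dataset is the most informative one).**

*(a) The function $\mathcal I$ is concave and $\partial\mathcal I/\partial n_c=e_c$. Under (A1)–(A2), the mutual information between $w$ and $\mathcal D$ is $\mathcal I+o(n)$.*

*(b) At fixed $n$, a composition is levelled if and only if it maximises $\mathcal I$. Levelled compositions exist, and they all give the same $V_1,\dots,V_K$.*

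*(c) In the centred noiseless model, a levelled composition gives all sampled groups the same region $\mathcal A_c$. For every number of groups and every geometry, it satisfies*

$$\max_c\epsilon_c\le\epsilon_{\rm iso}(n/D). \tag{7}$$

*(d) For every fixed centred noiseless geometry, $\min_\rho\max_c\epsilon_c\sim\kappa_\star D/n$ as $n\to\infty$. Levelled compositions attain this value asymptotically.*

By (b), one concave maximisation decides whether rebalancing can make all the $e_c$ equal. In the setting of (c), the sampled groups can be given identical confusion matrices at their minimal error. Statistical parity, equal opportunity, equal accuracy, equal odds and predictive parity then hold together among them. The usual impossibility theorems do not apply, because the base rates are equal.

**Remark 4.** Bound (7) has no dependence on $K$. Once the composition can be chosen, heterogeneity costs no samples beyond those required by the total dimension. In worst-case collaborative learning, by contrast, an overhead of order $\log K$ can be necessary [22]. Result 4 is a counterpart, for classification at finite $n/D$, of the Kiefer–Wolfowitz theorem for linear regression [23] and its Bayesian versions [24].

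*Coupled networks.* It remains to reach these limits by convex optimisation. Let $G=\varphi/\Phi$ and define a loss by

$$\psi(z+G(z))=-\log\Phi(z)-\tfrac12G(z)^2\quad(z\in\mathbb R),\qquad\psi(t)=+\infty\quad(t\le0).$$

This is the optimal loss known for one isotropic population [7–9]. It is convex. With $c_\mu$ the group of sample $\mu$, consider

$$\mathcal L(w,\xi)=\frac{|w|^2+|\xi|^2}2+\sum_\mu\psi\Big(\frac{y_\mu(w\cdot x_\mu+\theta_\mu+\sigma_{c_\mu}\xi_\mu)}{\tau_{c_\mu}}\Big). \tag{8}$$

The slack variables $\xi_\mu$ matter only for noisy groups.

**Analytical result 5 (an optimal convex learner).** *Under (A1)–(A2), the objective (8) almost surely has a unique minimiser $(\hat w,\hat\xi)$, and $\mathbb E|\hat w-m|^2=o(n)$. It therefore attains the limits of Result 1 for all groups.*

For the T-M model with $m_T^\pm=0$ and $|q_T|<1$, write $W_c=(u_c^\top\otimes I)w$. The penalty becomes

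$$\frac{|w|^2}2=\frac\lambda2\big(|W_+|^2+|W_-|^2\big)+\frac\gamma2|W_+-W_-|^2,\qquad\lambda=\frac1{1+q_T},\quad\gamma=\frac{q_T}{1-q_T^2}.$$

This is the coupled architecture of [2], with explicit coefficients.

**Remark 5.** Every sample in (8) has weight one. The covariances and group sizes enter only through the margin scales $\tau_c$.

## IV. Discussion

A measured gap between two groups can now be split in two. The difference of their $\epsilon_c$ belongs to the data. The remainder belongs to the algorithm, and (8) removes it. Choosing the composition addresses the first part, although Remark 3 shows that some geometries admit no exact parity.

The results have limits. The teacher is Gaussian and linear in the features, group membership is observed, and (A1) excludes spectra dominated by a few directions. The learner is also given the offsets. In the T-M model with $m_T^\pm\ne0$, this means knowing the shift vector: the lower bounds remain valid without it, but we do not prove that they are then attained. When groups with different rules are hidden, the posterior is no longer log-concave and our proof does not apply.

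## Appendix A: Notation and standard facts

Brackets $\langle\cdot\rangle$ denote a posterior average, with mean $m$ and covariance $C$. We write $\bar w=w-m$ and $U_c=\operatorname{tr}(\Sigma_cC)$. For a vector $V$, put

$$H(V)=\sum_kn_kj_k(V_k)\Sigma_k,\qquad R(V)=(I+H(V))^{-1},\qquad F_c(V)=\operatorname{tr}(\Sigma_cR(V)).$$

Thus (3) reads $V=F(V)$. Jensen's inequality and (A1) give $T_c\ge\kappa^{-2}$, and (A1) also gives $\|\Sigma_c\|_F\le\kappa/\sqrt n$. Error terms in the probabilistic arguments are uniform over groups, samples and models with the given $\kappa$ and $\delta_n$.

A law is *strongly log-concave* if its density is proportional to $e^{-|w|^2/2-f(w)}$, with $f$ convex and possibly infinite. All posteriors below are of this form. We use four standard facts.

**(F1)** A strongly log-concave law is the image of $\mathcal N(0,I)$ under a 1-Lipschitz map [25]. Hence $\operatorname{Var}f\le\langle|\nabla f|^2\rangle$, $C\preceq I$ and $\langle e^{t\cdot\bar w}\rangle\le e^{|t|^2/2}$.

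**(F2)** Let $g,g''$ be independent standard Gaussian vectors, let $t$ be uniform on $[0,1]$, and put $g'=tg+\sqrt{1-t^2}\,g''$. For locally Lipschitz functions with square-integrable gradients, $\operatorname{Cov}(f_1(g),f_2(g))=\mathbb E[\nabla f_1(g')\cdot\nabla f_2(g)]$; see [26].

**(F3)** Marginals of log-concave laws are log-concave. A log-concave density $f$ on $(0,\infty)$ has nondecreasing hazard rate, so its mean is at most $1/f(0+)$. If log-concave densities on $\mathbb R$ converge weakly to a Gaussian density, they converge uniformly and in $L^1((1+|t|)dt)$ [27, Prop. 2].

**(F4)** The mean of $\mathcal N(z,1)$ conditioned to be positive is $z+G(z)$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $G'=-G\,(z+G)\in(-1,0)$.

## Appendix B: Cavity analysis

This appendix proves Result 1.

### The scalar equations

**Lemma 1.** *For $0<V\le T_c$,*

$$h_c'=j_c/2,\qquad-j_c/\tau^2\le j_c'\le0,\qquad0<j_c\le\min\{\tau^{-2},\,2\kappa V^{-1/2}\}.$$

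*In particular, $j_c$ is nonincreasing and $Vj_c(V)$ is nondecreasing.*

*Proof.* Gaussian integration by parts gives $\frac d{dV}\mathbb Ef(\omega,V)=\mathbb E[\mathsf Lf]$, where $\mathsf L=\partial_V-\frac12\partial_\omega^2$. The function $P_y=\Phi(y\omega/\tau)$ satisfies $\mathsf LP_y=0$, and so does $\partial_\omega P_y$. Put $g_y=\partial_\omega\log P_y$ and $b_y=-\partial_\omega g_y$. The chain rule gives

$$\mathsf L(-P_y\log P_y)=\tfrac12P_yg_y^2,\qquad\mathsf L(P_yg_y^2)=-P_yb_y^2.$$

Since $\sum_y\partial_\omega^2P_y=0$, we have $\sum_yP_yb_y=\sum_yP_yg_y^2=\tau^{-2}J(\omega/\tau)$. By (F4), $0<b_y<\tau^{-2}$. This proves both derivative statements, as well as $J\le1$ and $j_c\le\tau^{-2}$.

If $V\le T_c/2$, the density of $\omega$ is at most $(\pi T_c)^{-1/2}$, so $j_c\le J_0/(\tau\sqrt{\pi T_c})$. Otherwise $j_c\le1/V\le\sqrt{2/(T_cV)}$. Both bounds are at most $2\kappa V^{-1/2}$. ∎

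**Lemma 2.** *There is $v_0(\kappa)>0$ such that, for $0<v\le v_0$, the map $F$ sends $\mathcal B_v=\prod_c[v,T_c]$ into itself. On this box it contracts the distance $\max_c|\log(V_c/V_c')|$ by a factor $\eta(v,\kappa)<1$.*

*Proof.* On $\mathcal B_v$ we have $\|H\|\le\bar h:=2\kappa^2v^{-1/2}$. Thus $T_c\ge F_c\ge\kappa^{-2}/(1+\bar h)$, which exceeds $v$ when $v$ is small.

Suppose $V'\le tV$ coordinatewise, with $t\ge1$. Lemma 1 gives $H(V')\succeq H(V)/t$. For $0\le a\le\bar h$, the weighted arithmetic–geometric mean inequality gives $(1+a/t)/(1+a)\ge t^{-\eta}$, where $\eta=\bar h/(1+\bar h)$. Hence $I+H(V')\succeq t^{-\eta}(I+H(V))$, and $F(V')\le t^\eta F(V)$. ∎

Existence, uniqueness and convergence of the iteration follow, and the solution satisfies $V_c\ge v_0$. We also obtain a stability bound, with a constant depending only on $v$ and $\kappa$:

$$\|V'-V\|_\infty=O\big(\|F(V')-V'\|_\infty\big)\qquad(V'\in\mathcal B_v). \tag{B1}$$

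In particular, changing one count by at most one changes $V$ by $O(1/n)$.

### Log-concave posteriors

**Lemma 3 (side information).** *Let $\mathcal F\subset\mathcal G$ be $\sigma$-fields, with $w$ strongly log-concave given $\mathcal F$. Let $\iota$ be the mutual information between $w$ and $\mathcal G$ given $\mathcal F$. If $A$ is $\mathcal F$-measurable, $\|A\|\le a$ and $\|A\|_F\le b$, then*

$$\mathbb E\big|\operatorname{tr}A(C_{\mathcal G}-C_{\mathcal F})\big|\le2b+2a\iota.$$

*Proof.* Put $\Delta=m_{\mathcal G}-m_{\mathcal F}$. By the exponential bound in (F1) and the variational formula for relative entropy, $|\Delta|^2$ is at most twice the relative entropy of the finer posterior with respect to the coarser one. Thus $\mathbb E|\Delta|^2\le2\iota$. With $\bar w=w-m_{\mathcal F}$,

$$\operatorname{tr}(AC_{\mathcal G})=\mathbb E[\bar w^\top A\bar w\mid\mathcal G]-\Delta^\top A\Delta.$$

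Given $\mathcal F$, the quadratic form $\bar w^\top A\bar w$ has mean $\operatorname{tr}(AC_{\mathcal F})$. By (F1), its variance is at most $\langle|(A+A^\top)\bar w|^2\rangle\le4b^2$. ∎

The next lemma explains why (A2) suffices. It uses a bounded Stein kernel, in the spirit of [26, 28].

**Lemma 4.** *Fix a strongly log-concave law, a group $c$ and a matrix with $\|B\|\le1$. There is a function $\mathcal E(x)$ with $\mathbb E_c\mathcal E\le\delta_n+O(n^{-1/2})$ such that, for all $x$ and all smooth $f$ with $|f'|,|f''|\le1$,*

$$\Big|\big\langle(x^\top B\bar w)f(x\cdot\bar w)\big\rangle-\operatorname{tr}(\Sigma_cBC)\,\big\langle f'(x\cdot\bar w)\big\rangle\Big|\le\mathcal E(x).$$

*Proof.* Write $w=\mathcal T(g)$ as in (F1), and set $M=\mathcal T'(g')\mathcal T'(g)^\top$, where $\mathcal T'$ is the Jacobian. Then $\|M\|\le1$, and (F2) gives

$$\langle\bar w\,\phi(w)\rangle=\mathbb E[M\nabla\phi(w)]. \tag{B2}$$

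The first bracket in the lemma therefore equals $\mathbb E[x^\top BMx\,f']$. Put $A=\Sigma_cB$. Replacing $x^\top BMx$ by $\operatorname{tr}(AM)$ costs at most $\mathbb E_M|x^\top BMx-\operatorname{tr}(AM)|$. Since $M$ does not depend on $x$, (A2) bounds the average of this cost by $\delta_n$.

Next apply (B2) to $\phi=\bar w_if'(x\cdot\bar w)$ and contract with $A$:

$$\mathbb E[\operatorname{tr}(AM)f']=\langle\bar w^\top A\bar w\,f'\rangle-\mathbb E[\bar w^\top AMx\,f''].$$

The last term is at most $|x|\,\|A\|_F$ in absolute value. By the variance bound in Lemma 3, the first term on the right differs from $\operatorname{tr}(AC)\langle f'\rangle$ by at most $2\|A\|_F$. Finally, $\|A\|_F\le\kappa/\sqrt n$. ∎

**Lemma 5 (Gaussian fields).** *Let $w$ be strongly log-concave given $\mathcal F$, and let $(x,\theta)\sim P_c$ be independent of $(w,\mathcal F)$. Up to $o_P(1)$ in bounded-Lipschitz distance:*

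*(i) given $(\mathcal F,x,\theta)$, the law of $x\cdot\bar w$ is $\mathcal N(0,U_c)$;*

*(ii) given $\mathcal F$, the law of $\theta+x\cdot m$ is that of $\theta+\sqrt{T_c-U_c}\,Z$.*

*Proof.* All these laws have second moments bounded in expectation, so it suffices to compare characteristic functions at each fixed $t$.

For (i), let $\phi(t)=\langle e^{itx\cdot\bar w}\rangle$. Lemma 4 with $B=I$ gives $\phi'(t)=-tU_c\phi(t)+O((1+t^2)\mathcal E(x))$. Integrating from $\phi(0)=1$ proves the claim.

For (ii), the function $\Psi(w)=\mathbb E_{x,\theta}\,e^{it(\theta+x\cdot w)}$ is $|t|\sqrt{\kappa/n}$-Lipschitz. Since $w$ is marginally standard Gaussian, we have in $L^1$

$$\Psi(w)=\mathbb Ee^{it\theta-t^2|x|^2/2}+o(1)=e^{-t^2T_c/2}\,\mathbb Ee^{it\theta}+o(1),$$

where the second equality uses (A2). On the other hand, (i) gives

$$\mathbb E[\Psi(w)\mid\mathcal F]=e^{-t^2U_c/2}\,\mathbb E\big[e^{it(\theta+x\cdot m)}\mid\mathcal F\big]+o_P(1).$$

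Compare the two expressions, using $0\le U_c\le T_c\le\kappa$. ∎

### The posterior variances

**Proposition 6.** *If $V$ solves (3), the posterior given $\mathcal D$ satisfies $\max_c\mathbb E|U_c-V_c|\to0$.*

*Proof.* We adapt the resolvent comparison used for sample covariance matrices [19]. In Steps 1–3, assume that all $\sigma_k\ge\nu$ for a fixed $\nu>0$, on which constants may depend. Then $j_k$ is bounded and Lipschitz on $[0,T_k]$, so

$$\|R(U)-R(U')\|=O\Big(\sum_k\frac{n_k}n|U_k-U_k'|\Big). \tag{B3}$$

*Step 1: an exact identity.* The likelihood of a sample of group $k$ is $L_y(x\cdot w)$, where $L_y(t)=\Phi(y(t+\theta)/\sigma_k)$. Let $\ell_\mu=-\log L_{y_\mu}$, so that $0\le\ell_\mu''\le\nu^{-2}$. Integration by parts in the posterior gives

$$I=C+\sum_\mu\zeta_\mu x_\mu^\top,\qquad\zeta_\mu=\langle\bar w\,\ell_\mu'(x_\mu\cdot w)\rangle.$$

By (F1), $|\zeta_\mu|\le\nu^{-2}|x_\mu|$. Fix $c$ and choose

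$$B=B(U):=n\,(F_c(U)-U_c)\,R(U)\Sigma_c,$$

which has norm at most $\kappa^2$. Then

$$\operatorname{tr}B=\operatorname{tr}(BC)+\sum_\mu x_\mu^\top B\zeta_\mu. \tag{B4}$$

*Step 2: one sample.* We claim that, if sample $\mu$ is in group $k$,

$$\mathbb E[x_\mu^\top B\zeta_\mu]=\mathbb E\big[j_k(U_k)\operatorname{tr}(\Sigma_kBC)\big]+o(1). \tag{B5}$$

A superscript $\mu$ denotes removal of that sample, and $B^\mu=B(U^\mu)$. One sample carries at most $\log2$ of information. Lemma 3 therefore gives $\max_l\mathbb E|U_l-U_l^\mu|\to0$, and (B3) gives $\mathbb E\|B-B^\mu\|\to0$. Replacing $B$ by $B^\mu$ on the left of (B5) costs at most $\nu^{-2}\mathbb E[|x_\mu|^2\|B-B^\mu\|]$. This tends to zero because $\mathbb E\big||x_\mu|^2-T_k\big|\le\delta_n$.

For the rest of this step, brackets and $\bar w$ refer to the posterior given $\mathcal D^\mu$, and $(x,\theta)=(x_\mu,\theta_\mu)$. Given $(\mathcal D^\mu,x,\theta)$, the label equals $y$ with probability $\langle L_y\rangle$. In that case

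$$\zeta_\mu=-\frac{\langle\bar wL_y'\rangle}{\langle L_y\rangle}+\frac{\langle\bar wL_y\rangle\langle L_y'\rangle}{\langle L_y\rangle^2}.$$

Since $\sum_yL_y'=0$, the average of $x^\top B^\mu\zeta_\mu$ over the label is

$$\Xi=\sum_y\frac{\langle(x^\top B^\mu\bar w)L_y\rangle\,\langle L_y'\rangle}{\langle L_y\rangle}.$$

We have $L_y^2\le L_y$ and $(L_y')^2\le\nu^{-2}L_y$. Cauchy–Schwarz then gives $|\Xi|=O(|x|)$, so $\Xi$ is uniformly integrable.

Put $\omega=\theta+x\cdot m^\mu$ and $\tau^2=U_k^\mu+\sigma_k^2$. Lemma 5(i) gives

$$\langle L_y\rangle=\Phi(y\omega/\tau)+o_P(1),\qquad\langle L_y'\rangle=y\,\varphi(\omega/\tau)/\tau+o_P(1).$$

As $\omega$ is tight, $1/\langle L_y\rangle$ is bounded in probability. Lemma 4 now yields

$$\Xi=\operatorname{tr}(\Sigma_kB^\mu C^\mu)\,\tau^{-2}J(\omega/\tau)+o_P(1).$$

Averaging over $(x,\theta)$ with Lemma 5(ii), we get $\mathbb E\,\Xi=\mathbb E[j_k(U_k^\mu)\operatorname{tr}(\Sigma_kB^\mu C^\mu)]+o(1)$. Lemma 3 with $A=\Sigma_kB^\mu$ replaces $C^\mu$ by $C$. The estimates above then replace $B^\mu$ by $B$ and $U_k^\mu$ by $U_k$. This proves (B5).

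*Step 3: closing the equations.* Insert (B5) into (B4) and divide by $n$:

$$o(1)=\frac1n\,\mathbb E\big[\operatorname{tr}B-\operatorname{tr}\big((I+H(U))BC\big)\big]=\mathbb E\big(F_c(U)-U_c\big)^2.$$

This holds uniformly in $c$. Since $\|H(U)\|\le\kappa\nu^{-2}$, the vector $U'=F(U)$ lies in a fixed box $\mathcal B_v$. By (B3), $\|F(U')-U'\|_\infty=\|F(U')-F(U)\|_\infty$ tends to zero in $L^1$. By (B1), so does $\|U'-V\|_\infty$. The proposition follows in the noisy case.

*Step 4: removing the noise.* For general $\sigma_k$, form new labels $y'$ by adding independent $\mathcal N(0,\nu^2)$ noise inside (1). Given $(x,\theta)$, the original field has density at most $|x|^{-1}$, so

$$\mathbb P(y\ne y')=O(\nu). \tag{B6}$$

Each label vector therefore has entropy at most $nH_2(O(\nu))$ given the other. Apply Lemma 3 twice, with $\mathcal G$ containing the inputs and both label vectors. Marking the noisier model by $(\nu)$, we obtain

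$$\mathbb E|U_c-U_c^{(\nu)}|\le4\kappa n^{-1/2}+4\kappa H_2(O(\nu)).$$

For arguments at least $v_0$, we have $|j_k^{(\nu)}-j_k|=O(\nu^2)$, because $J$ and $zJ'(z)$ are bounded. Thus (B1) gives $\|V^{(\nu)}-V\|_\infty=O(\nu^2)$. Let $n\to\infty$ and then $\nu\to0$. ∎

### Confusion matrices

For a fresh sample of group $c$, put $\omega=\theta+x\cdot m$. Lemma 5(i), Proposition 6 and $V_c\ge v_0$ give

$$\mathbb P(y=1\mid\mathcal D,x,\theta)=\Phi(\omega/\tau_c)+o_P(1). \tag{B7}$$

Include the learner's training randomness in $\mathcal D$, and let $f(x,\theta)$ be its probability of predicting $1$.

The rates $\mathrm{FN}_c$ and $\mathrm{FP}_c$ concentrate around their means given $\mathcal D$. Indeed, adding noise of size $\nu$ to the test field changes them by $O(\nu)$ in $L^1$, by (B6). It also makes them $\nu^{-1}\sqrt{\kappa/n}$-Lipschitz in $w$, so (F1) applies. Together with (B7), this gives

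$$(\mathrm{FN}_c,\mathrm{FP}_c)=\mathbb E_{x,\theta}\big((1-f)\Phi(\omega/\tau_c),\ f\,\Phi(-\omega/\tau_c)\big)+o_P(1). \tag{B8}$$

For $a,b\in[-1,1]$, it follows that

$$a\,\mathrm{FN}_c+b\,\mathrm{FP}_c\ge\mathbb E_{x,\theta}\min\{a\Phi(\omega/\tau_c),\,b\Phi(-\omega/\tau_c)\}-o_P(1).$$

By Lemma 5(ii), the expectation is within $o_P(1)$ of the minimum of the same linear functional over the compact convex set $\mathcal A_c$. Taking a finite net of pairs $(a,b)$ proves (a).

For (b), the score $\hat\omega=\theta+x\cdot\hat w$ satisfies $\mathbb E(\hat\omega-\omega)^2\le(\kappa/n)\mathbb E|\hat w-m|^2\to0$. We may therefore use $\hat\omega$ in (B8) and in Lemma 5(ii). Its sign has error $\mathbb E_{x,\theta}\Phi(-|\hat\omega|/\tau_c)+o_P(1)=\epsilon_c+o_P(1)$.

Likewise, any $L$-Lipschitz rule $f(\hat\omega)$ has its scalar-problem rates up to $o_P(1)$. These rules give a convex subset of $\mathcal A_c$. It minimises each of the linear functionals above to within $O(1/L)$, as one sees by clipping a large multiple of $a\Phi(\omega/\tau_c)-b\Phi(-\omega/\tau_c)$ to $[0,1]$. Its Hausdorff distance from $\mathcal A_c$ is therefore $O(1/L)$. Letting $L\to\infty$ slowly proves (b).

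*Adaptive collection.* Draw a sequence of samples for each group in advance. After collection, extend the dataset by rounding each count up to a multiple of $\lceil tn\rceil$. Since the choices depend only on observed data, the posterior is the same function of the samples as for fixed counts. The rounded count vector takes boundedly many values, so Proposition 6 holds for all of them simultaneously.

By Lemma 3 and (B1), the added samples change $U_c$ in $L^1$, and $V_c$, by $O(Kt)+o(1)$. Letting $t\to0$ proves Proposition 6 for the random final counts. The proof of (a) is then unchanged. ∎

## Appendix C: Exploration of the fixed point

### Proof of Result 2

(a) Suppose all $V_c$ equal $V$. Then $H=nj(V)\bar\Sigma$, and averaging (3) with weights $\rho_c$ gives $V=\bar V$. Hence every $\Lambda_c$ equals $V$. Conversely, if the $\Lambda_c$ are equal, they equal their weighted average $\bar V$. The constant vector $\bar V$ then solves (3), and the solution is unique.

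(b) By (a), we may assume $\Lambda_1\ne\Lambda_2$. Put $\Sigma_c(t)=\bar\Sigma+t(\Sigma_c-\bar\Sigma)$ for $0\le t\le1$. This leaves $\bar\Sigma$ and $s$ unchanged, and multiplies $\Lambda_1-\Lambda_2$ by $t$. By (a), $V_1(t)-V_2(t)$ does not vanish for $t>0$, and by (B1) it is continuous. As $t\to0$,

$$V_1(t)-V_2(t)=t\operatorname{tr}[(\Sigma_1-\Sigma_2)R(t)]=t\,(\Lambda_1-\Lambda_2+o(1)).$$

This determines its sign at $t=1$.

(c) If $\lambda_i$ are the distinct eigenvalues of $\bar\Sigma$, then $\Lambda_c=\sum_i\operatorname{tr}(\Sigma_c\Pi_i)/(1+s\lambda_i)$. Since $s\ge nj(1)$, it takes infinitely many values as $n$ varies. The claim follows from (a) and the linear independence of the rational functions $1/(1+s\lambda_i)$. ∎

For Remark 3, take $\rho=(1/2,1/2)$ and $\Sigma_{1,2}=\operatorname{diag}(\lambda_i\pm t_i)$, with $l+2$ distinct positive $\lambda_i$ summing to one. Given distinct $s_1,\dots,s_l>0$, choose the $t_i$ by partial fractions so that

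$$\sum_i\frac{t_i}{1+s\lambda_i}=a\,\frac{s\prod_{k=1}^l(s-s_k)}{\prod_i(1+s\lambda_i)}.$$

Setting $s=0$ shows that both traces are one, and both matrices are positive for small $a\ne0$. As real $n$ runs over $(0,\infty)$, $s$ varies continuously from $0$ to $\infty$. By (b), the gap changes sign at least $l$ times.

### Proof of Result 3

Restrict all matrices to the range of $\sum_c\Sigma_c$. As a function of $V$, the error $\epsilon_c$ is positive and continuous on $(0,T_c]$.

For small $V$, the density $f_V$ of $\omega$ is uniformly bounded, and $f_V(\sqrt Vz)\to\pi_c$ for each $z$. Substituting $\omega=\sqrt Vz$ and using dominated convergence gives

$$\epsilon_c\sim\sqrt{2/\pi}\;\pi_c\sqrt V,\qquad j_c(V)\sim J_0\,\pi_c/\sqrt V\qquad(V\to0). \tag{C1}$$

Thus $\epsilon_c\to0$ exactly when $V_c\to0$, and then $\epsilon_c\sim\kappa_\star V_cj_c(V_c)$.

Put $r_c=n_cj_c(V_c)$ and $\tilde d_c=r_cV_c$. System (3) gives

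$$\sum_c\tilde d_c=\operatorname{tr}(HR)=D-\operatorname{tr}R.$$

If all $V_c\to0$, then $\operatorname{tr}(R\sum_c\Sigma_c)\to0$, so $R\to0$. This proves (4).

Now fix all $\rho_c>0$. Since $r_c\ge n_cj_c(T_c)\to\infty$ and $\tilde d_c\le D$, every $V_c\to0$. By (C1),

$$V_c\sim\frac{\tilde d_c^{\,2}}{(nJ_0\rho_c\pi_c)^2},\qquad r_c\sim\frac{(nJ_0\rho_c\pi_c)^2}{\tilde d_c}.$$

The smallest eigenvalue of $H$ diverges, so the identity matrix in (3) is negligible. Therefore $\tilde d$ satisfies (5) up to factors $1+o(1)$.

The right side of (5) is increasing and homogeneous of degree one in $d$. It is thus at least a constant times $\min_kd_k$, which keeps $\tilde d$ bounded away from zero. Every limit point of $\tilde d$ is consequently a positive solution. If two solutions satisfy $d\le td'$ with $t>1$, the same two properties give $d\le\sqrt t\,d'$. Iterating, and exchanging the two solutions, proves uniqueness. ∎

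## Appendix D: Mitigation strategies

### Proof of Result 4

*Concavity.* Define

$$S_{ck}=\operatorname{tr}(\Sigma_cR\Sigma_kR),\qquad\mathsf J=\operatorname{diag}(j_c(V_c)),\qquad N=\operatorname{diag}(-n_cj_c'(V_c)).$$

The matrix $S$ is the Gram matrix of the positive semidefinite matrices $R^{1/2}\Sigma_cR^{1/2}$. It is therefore positive semidefinite and has nonnegative entries. With $r_c=n_cj_c(V_c)$, linearising (3) gives

$$dV=-S\,dr,\qquad dr=\mathsf J\,dn-N\,dV.$$

By Lemma 1, $N\ge0$ and $NV\le r$ coordinatewise. Hence

$$(SNV)_c\le(Sr)_c=\operatorname{tr}(\Sigma_cRHR)=V_c-\operatorname{tr}(\Sigma_cR^2)<V_c.$$

The nonnegative matrix $SN$ thus has spectral radius below one. After a $C^1$ extension of $j_c$ beyond $T_c$, the implicit function theorem shows that $V$ is $C^1$ in the counts.

Differentiate (6), using $h_c'=j_c/2$ and $d\log\det(I+H)=\sum_cV_c\,dr_c$. The terms in $dV$ and $dr$ cancel, leaving $d\mathcal I=\sum_ce_c\,dn_c$. A second differentiation gives

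$$\nabla^2\mathcal I=-\frac12\,\mathsf J\sum_{i\ge0}(SN)^iS\;\mathsf J.$$

Each term $(SN)^iS=S^{1/2}(S^{1/2}NS^{1/2})^iS^{1/2}$ is positive semidefinite, so $\mathcal I$ is concave.

*Mutual information.* Reveal the samples one at a time. By (B7) and Lemma 5(ii), the entropy of a new label of group $c$, given its input, its offset and the past, is $h_c(V_c)+o(1)$. Here $V$ is evaluated at the current counts.

Given also $w$, the entropy is $h_c(0)+o(1)$, because $\mathcal N(\theta,|x|^2)$ is close to $\mathcal N(\theta,T_c)$ in total variation with high probability. Each sample thus adds $e_c+o(1)$ to the mutual information. By (B1), it adds $e_c+O(1/n)$ to $\mathcal I$, and $\mathcal I(0)=0$. Summing proves (a).

*Levelled compositions.* Being levelled is exactly the first-order condition for maximising $\mathcal I$ on the simplex. Concavity makes it sufficient, and compactness gives a maximiser.

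Between two maximisers, $\mathcal I$ is constant. The direction of the segment is then in the kernel of the semidefinite Hessian, so the gradient $(e_c)$ is constant along it. Each $h_c$ is strictly increasing, so $V$ is constant too. This proves (b).

For (c), all groups share one function $h$. At a levelled composition, the sampled groups therefore share the largest variance $\bar V$, and have the same scalar problem. In particular, $H=nj(\bar V)\bar\Sigma$. Apply Jensen's inequality to the $D$ eigenvalues $\lambda_i$ of $\bar\Sigma$ on the range of $\sum_c\Sigma_c$, which sum to one:

$$\bar V=\sum_{i=1}^D\frac{\lambda_i}{1+nj(\bar V)\lambda_i}\le\frac1{1+(n/D)j(\bar V)}.$$

Since $V+(n/D)Vj(V)$ is increasing, (7) follows.

For (d), Result 3 applied to one isotropic group gives $\epsilon_{\rm iso}(n/D)\sim\kappa_\star D/n$. Conversely, along any sequence on which $n\max_c\epsilon_c$ is bounded, (4) gives $n\max_c\epsilon_c\ge\sum_cn_c\epsilon_c\to\kappa_\star D$. ∎

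Real compositions can be implemented even when $K$ is large. Draw the $n$ group labels independently from $\rho$, and let $\hat H$ be the resulting matrix $H$, evaluated at the fixed point of the real composition. Then $\mathbb E\|\hat H-H\|_F^2=O(n\max_c\|\Sigma_c\|_F^2)=O(1)$. Each $F_c$ changes by at most $\|\Sigma_c\|_F\|\hat H-H\|_F$. By (B1), the fixed point changes by $O_P(n^{-1/2})$.

### Proof of Result 5

By (F4), $\psi'(z+G(z))=-G(z)$. Hence $\psi$ is convex and decreasing, and $-\psi'(t)\le1/t$. The Gaussian tail expansion gives $\psi(0+)=\infty$ and $\psi(\infty)=0$. In particular,

$$0\le\psi(t)\le\psi(1)+\log_+(1/t). \tag{D1}$$

For $k\ge0$, put $\chi(k)=\inf_{t>0}\{\psi(t)+kt\}$. This function is nonnegative and continuous on $(0,\infty)$. For $k=G(z)$, the infimum is attained at $t=z+G(z)$.

*The posterior mean.* Write $W=(w,\xi)$ and $\tau_\mu=\tau_{c_\mu}$. Express the margin in (8) as $t_\mu(W)=y_\mu(X_\mu\cdot W+\theta_\mu)$. The posterior of $W$ is the standard Gaussian restricted to the polyhedron $\{t_\mu>0\text{ for all }\mu\}$. Let $W^\circ$ be its mean, whose first block is $m$, and put $a_\mu=t_\mu(W^\circ)>0$.

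The objective is lower semicontinuous, strongly convex and finite at $W^\circ$. It therefore has a unique minimiser $\hat W$.

The divergence theorem gives

$$W^\circ=\sum_\mu g_\mu y_\mu X_\mu,$$

where $g_\mu$ is the posterior density of $t_\mu$ at $0+$. If several samples define the same facet, we keep this value for one of them and set $g_\mu=0$ for the others. In all cases, (F3) gives $0\le g_\mu a_\mu\le1$.

*A duality bound.* By the definition of $\chi$,

$$\mathcal L(W)\ge\underline{\mathcal L}(W):=\tfrac12|W|^2+\sum_\mu\big[\chi(\tau_\mu g_\mu)-g_\mu t_\mu(W)\big].$$

The quadratic $\underline{\mathcal L}$ has identity Hessian and is minimised at $W^\circ$. Since $\mathcal L(W^\circ)\ge\mathcal L(\hat W)\ge\underline{\mathcal L}(\hat W)$, we obtain

$$\tfrac12|\hat W-W^\circ|^2\le\sum_\mu\Gamma_\mu,\qquad\Gamma_\mu=\psi(a_\mu/\tau_\mu)+g_\mu a_\mu-\chi(\tau_\mu g_\mu)\ge0. \tag{D2}$$

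*Each term vanishes.* Given $(\mathcal D^\mu,x_\mu,\theta_\mu)$, the field $X_\mu\cdot W+\theta_\mu$ has a log-concave density. By Lemma 5(i) and Proposition 6, its law is asymptotically $\mathcal N(\omega_\mu,\tau_\mu^2)$, where $\omega_\mu=\theta_\mu+x_\mu\cdot m^\mu$ is tight. By (F3), the approximation also holds uniformly and in weighted $L^1$, in probability.

With probability tending to one, this density is positive on both sides of zero. No other sample can then define the same facet as $\mu$. Conditioning on the label, with $z_\mu=y_\mu\omega_\mu/\tau_\mu$, gives

$$\tau_\mu g_\mu=G(z_\mu)+o_P(1),\qquad a_\mu/\tau_\mu=z_\mu+G(z_\mu)+o_P(1).$$

At these values the infimum defining $\chi$ is attained. Thus $\Gamma_\mu\to0$ in probability.

Finally, (D1) gives $\Gamma_\mu\le O(1)+\log_+(1/a_\mu)$. By Jensen's inequality, $a_\mu^{-1/2}\le\langle t_\mu^{-1/2}\rangle$. Given only $(x_\mu,\theta_\mu)$, the field is Gaussian with variance at least $|x_\mu|^2$. Therefore

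$$\mathbb E\,a_\mu^{-1/2}\le\mathbb E|X_\mu\cdot W+\theta_\mu|^{-1/2}=O\big(\mathbb E|x_\mu|^{-1/2}\big)=O(1).$$

The $\Gamma_\mu$ are consequently bounded in $L^2$, so $\max_\mu\mathbb E\,\Gamma_\mu\to0$. Summing in (D2) gives $\mathbb E|\hat w-m|^2=o(n)$. ∎
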